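# Convergence to a single primal solution in Lagrangian relaxation via reflected subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged Lagrangian solutions are known to approach the solution set of a convex program, but they may keep moving along it. We give a randomized subgradient method whose averages converge to one point. We consider feasible programs over a compact convex set, with bounded, upper semicontinuous, concave data. Almost surely, the whole sequence of averages approaches the solution set. If the dual function and the subproblem solver are definable in an o-minimal structure (for instance, semialgebraic), it converges almost surely to a single nonrandom solution. Neither uniqueness of solutions nor existence of multipliers is assumed. If multipliers exist, then in the definable case the dual averages converge as well, and for a suitable parameter choice the expected residuals are $O(k^{-1/2}\ln^{5/2}k)$ after $k$ subproblems. We also show that the averages of the ballstep method can oscillate on a linear program. Without definability, no method that sees the problem only through its subproblem solutions converges to a point on every problem.

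**Key words.** Convex programming, Lagrangian relaxation, subgradient optimization, primal recovery, Langevin algorithm, o-minimal structures.

## 1 Introduction

We study the recovery of solutions to the convex program

$$\psi_0^{\max}:=\max\{\psi_0(z):\ \psi(z)\ge0,\ z\in Z\},\qquad \psi:=(\psi_1,\dots,\psi_n),\tag{1.1}$$

from its Lagrangian subproblems. Throughout, $Z\subset\mathbb R^m$ is compact and convex, the functions $\psi_0,\dots,\psi_n$ are concave, upper semicontinuous and bounded on $Z$, and (1.1) is feasible. Its solution set $Z_*$ is then nonempty. For $x\in S:=\mathbb R^n_+$, let

$$f(x):=\max_{z\in Z}\{\psi_0(z)+\langle x,\psi(z)\rangle\},\tag{1.2}$$

and let $Z(x)$ be the set of maximizers. The problem is accessed through a Borel map $z(\cdot)$ with $z(x)\in Z(x)$, called the *oracle*. We write $f_*:=\inf_Sf$. The set $S_*$ of minimizers of $f$ on $S$ (the *multipliers*) may be empty.

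Kiwiel, Larsson and Lindberg [KLL02, Thm 5.2] average the oracle's answers within each group of iterations of their ballstep method. They assume that the starting points of certain groups have a cluster point. They then show that, along a matching subsequence, every cluster point of the averages lies in $Z_*$.

For other stepsize rules, the whole sequence of averages is known to approach $Z_*$ [ShC96, LPS99, AnW09, GPS15]. Later work bounds the objective error and the constraint violation [NeO09, YTC15, PWY26], and bundle methods are treated in [FeK00]. These results describe the distance to $Z_*$ or the residuals. When $Z_*$ is not a singleton, they do not say that the averages have a limit. Such nonuniqueness is typical of commodity flows in traffic assignment. A limit can be obtained by changing the subproblem, through a proximal term [Roc76] or, in linear programming, through exponential smoothing [CoS94], but the original oracle is then no longer used.

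We obtain a limit with the original oracle. Call the problem *tame* if, in some o-minimal structure on the real field, $f$ is definable and $z(\cdot)$ agrees almost everywhere with a definable map. This covers data built from polynomials, exponentials, logarithms and real powers, provided that ties in (1.2) are broken by a definable rule or occur only on a null set (§4). Our results are as follows.

- Under the standing assumptions, the plain averages of all the oracle's answers approach $Z_*$ almost surely. No subsequence and no dual cluster point is needed.
- For tame problems they converge almost surely to one nonrandom point of $Z_*$. If $S_*\ne\emptyset$, the dual averages converge to one point of $S_*$ (Theorem 5.1).
- The ballstep averages need not converge, even for a tame linear program with two constraints (Example 7.1).
- Tameness cannot simply be dropped. No method based on the oracle alone converges to a solution with probability at least $3/4$ on every problem, even with one constraint and a Slater point (Theorem 7.2).

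To our knowledge, this is the first method using the unmodified subproblems that converges to a single solution on such a class of nonpolyhedral problems without a uniqueness assumption. There are two costs relative to [KLL02]. The method is randomized, and it needs bounded data where [KLL02] needs only locally bounded subgradients.

The method adds vanishing Gaussian noise to the subgradient step and reflects the result into $S$. The multipliers of a group are then distributed, on average, nearly according to the *Gibbs measure*

$$\pi_T(dx)\ \propto\ \exp\big(-f(x)/T-|x|^2/2\big)\,dx\quad\text{on }S,\tag{1.3}$$

with a temperature $T$ that decreases to zero. The mean of $z(\cdot)$ under $\pi_T$ acts as a central path. We show that for tame problems this path has an endpoint.

Several ingredients come from elsewhere. Noisy gradient steps with decreasing temperature appear in [GeM91], and annealing for convex problems in [KaV06]. Our Lemma 3.3 adapts the splitting analysis of Langevin algorithms by Durmus, Majewski and Miasojedow [DMM19]. O-minimality was used to prove convergence of central paths in [GrP02], and limits of integrals of definable families are studied in [Kai05]. Nonconvergence of particular convex optimization methods is shown in [BoP22, BCP24], whereas Theorem 7.2 concerns all methods at once.

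We state the algorithm in §2 and analyze its groups in §3. The Gibbs averages are studied in §4, and the main theorem is proved in §5. An application to network flows follows in §6, and the negative results are in §7.

We write $|\cdot|$ for the Euclidean norm and $d_C$ for the distance to a set $C$. The vectors $\operatorname{abs}(u)$ and $u_-:=\max\{-u,0\}$ are formed componentwise. For a measure $\rho$, $\rho(q):=\int q\,d\rho$. Finally, $g(x):=\psi(z(x))$ and $G:=\sup_Z|\psi|$. By (1.2), $f$ is convex and $G$-Lipschitz on $S$, $f_*\ge\psi_0^{\max}$, and

$$f(y)\ge f(x)+\langle g(x),y-x\rangle\qquad\text{for all }x,y\in S.\tag{1.4}$$

## 2 The reflected subgradient algorithm

The iterations form *groups* $l=1,2,\dots$. Group $l$ has $N_l$ iterations, a *temperature* $T_l\in(0,1)$ and a *damping factor* $\kappa_l\in(0,1]$. With $K_0:=0$ and $K_l:=N_1+\dots+N_l$, we require

$$T_l\to0,\qquad\frac{\kappa_l}{T_l^2}\to0,\qquad\kappa_lN_l\ge1,\qquad\frac{\kappa_lN_l}{\ln(1/T_l)}\to\infty,\qquad\sum_l\Big(\frac{N_l}{K_l}\Big)^2<\infty.\tag{2.1}$$

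**Algorithm 2.1.**

**Step 0** (*Initiation*). Choose parameters satisfying (2.1), and set $k:=l:=1$.

**Step 1** (*New group*). Set $y:=0$, $\nu_l:=\kappa_l/T_l$, $a_l:=1/(1+\kappa_l)$ and $b_l:=(1-a_l^2)^{1/2}$.

**Step 2** (*Reflection*). Draw a standard Gaussian vector $\xi^k\in\mathbb R^n$, independently of the past. Set $x^k:=\operatorname{abs}(a_ly+b_l\xi^k)$.

**Step 3** (*Subproblem and averaging*). Find $z^k:=z(x^k)$, and update

$$\tilde z^k:=\frac1k\sum_{j=1}^kz^j,\qquad\tilde x^k:=\frac1k\sum_{j=1}^kx^j,\qquad f_{\rm rec}^k:=\min_{j\le k}f(x^j).$$

**Step 4** (*Subgradient step*). Set $y:=x^k-\nu_l\psi(z^k)$.

**Step 5** (*Loop*). If $k<K_l$, increase $k$ by one and go to Step 2. Otherwise increase both $k$ and $l$ by one and go to Step 1.

**Remarks 2.2.** (i) An iteration needs one oracle call and $O(m+n)$ further operations. No constant of the problem has to be known.

(ii) Each group restarts from $y=0$, so different groups are independent.

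(iii) An admissible choice is

$$T_l:=\exp(-l^{1/3}),\qquad\kappa_l:=l^{-1/3}T_l^2,\qquad N_l:=\lceil l/T_l^2\rceil.\tag{2.2}$$

Indeed, $\kappa_lN_l\ge l^{2/3}$. Comparison with an integral gives $\sum_{i\le l}i\exp(ci^{1/3})\asymp l^{5/3}\exp(cl^{1/3})$ for each $c>0$. Hence

$$K_l\asymp l^{5/3}T_l^{-2},\qquad N_l/K_l\asymp l^{-2/3},\qquad\sum_{i\le l}N_iT_i\asymp K_lT_l.\tag{2.3}$$

## 3 Estimates for groups of iterations

In §§3.1–3.2 we fix a group and drop its index where possible. Its iterates are $y_0=0$ and

$$x_t=\operatorname{abs}(ay_{t-1}+b\xi_t),\quad z_t=z(x_t),\quad g_t=g(x_t),\quad y_t=x_t-\nu g_t,\qquad t=1,\dots,N.$$

Let

$$\theta:=\frac{\kappa G^2}{T^2},\qquad D^2:=n+\theta+\min_{x\in S}\Big\{|x|^2+\frac{f(x)-f_*}{T}\Big\}.$$

Then $\nu^2G^2=\kappa\theta$, $\ \kappa/2\le1-a\le\kappa$ and $b^2\le2(1-a)$.

By (2.1), $\theta_l\to0$. For each fixed $x\in S$ we have $\limsup_lT_lD_l^2\le f(x)-f_*$. Therefore

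$$T_lD_l^2\to0,\qquad T_lD_l\to0,\qquad\text{and }\{D_l\}\text{ is bounded if }S_*\ne\emptyset.\tag{3.1}$$

### 3.1 Aggregate estimates

For $x\in S$ we have $|\operatorname{abs}(u)-x|\le|u-x|$. Together with the convexity of $|\cdot|^2$ and (1.4), this gives

$$\mathbb E|x_t-x|^2\le a\,\mathbb E|y_{t-1}-x|^2+(1-a)(|x|^2+2n),\tag{3.2}$$

$$|y_t-x|^2\le|x_t-x|^2-2\nu[f(x_t)-f(x)]+\kappa\theta.\tag{3.3}$$

**Lemma 3.1.** *For $1\le t\le N$:*

(i) $\mathbb E|x_t|^2\le9D^2$ *and* $\mathbb E|y_t|^2\le9D^2$.

(ii) $\sum_{i\le t}\mathbb E[f(x_i)-f_*]\le NTD^2$.

(iii) $\sum_{i\le t}\mathbb E[f_*-\psi_0(z_i)]\le NTD^2$.

(iv) $\mathbb E\big|\big(\sum_{i\le t}g_i\big)_-\big|\le8NTD$.

**Proof.** Let $x$ attain the minimum in the definition of $D$. Put $e:=f(x)-f_*$ and $P_t:=\mathbb E|y_t-x|^2$, so that $P_0=|x|^2$.

(i) Let $\bar P:=|x|^2+2n+4e/T+2\theta$. By (3.2), (3.3) and $\kappa\le2(1-a)$, we have $P_t\le aP_{t-1}+(1-a)\bar P$. Hence $P_t\le\bar P$, and then $\mathbb E|x_t-x|^2\le\bar P$ by (3.2). Both second moments are thus at most $2\bar P+2|x|^2\le8D^2$.

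(ii) By (3.2) and (3.3),

$$2\nu\,\mathbb E[f(x_i)-f(x)]\le P_{i-1}-P_i+\kappa(|x|^2+2n+\theta).$$

Summing over $i\le N$ and using $1/\kappa\le N$ gives

$$\sum_{i\le N}\mathbb E[f(x_i)-f_*]\le N\big[e+T(|x|^2+n+\theta/2)\big]\le NTD^2.$$

The terms are nonnegative, so the partial sums obey the same bound.

(iii) We have $f_*-\psi_0(z_i)\le f(x_i)-\psi_0(z_i)=\langle x_i,g_i\rangle$. Moreover,

$$2\nu\langle x_i,g_i\rangle\le|x_i|^2-|y_i|^2+\kappa\theta,\qquad\mathbb E|x_i|^2\le\mathbb E|y_{i-1}|^2+2\kappa n.$$

Since $y_0=0$, summation gives $\sum_{i\le t}\mathbb E\langle x_i,g_i\rangle\le tT(n+\theta/2)$.

(iv) Since $\operatorname{abs}(u)\ge u$, we have $\nu g_i=x_i-y_i\ge ay_{i-1}+b\xi_i-y_i$. Therefore

$$\nu\sum_{i\le t}g_i\ \ge\ -(1-a)\sum_{i<t}y_i-y_t+b\sum_{i\le t}\xi_i.$$

By (i), the right side has expected norm at most $3\kappa ND+3D+(2\kappa Nn)^{1/2}$. This is at most $8\kappa ND$, because $\kappa N\ge1$ and $n\le D^2$. Divide by $\nu=\kappa/T$. □

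### 3.2 Distribution of the multipliers

Let $W$ denote the quadratic Wasserstein distance, $\mathrm{KL}$ the relative entropy, and $\gamma$ the standard Gaussian measure on $\mathbb R^n$. We use the integrated evolution variational inequality for the Ornstein–Uhlenbeck flow.

**Fact 3.2** ([AGS08, §§11.1–11.2], [DaS08, Prop. 3.1]). *Let $\rho$ and $\sigma$ be probability measures on $\mathbb R^n$ with finite second moments, with $\mathrm{KL}(\sigma|\gamma)<\infty$. For $h>0$, let $\rho^h$ be the law of $e^{-h}Y+(1-e^{-2h})^{1/2}\xi$, where $Y\sim\rho$ and $\xi\sim\gamma$ are independent. Then*

$$e^hW^2(\rho^h,\sigma)\le W^2(\rho,\sigma)+2(e^h-1)\big[\mathrm{KL}(\sigma|\gamma)-\mathrm{KL}(\rho^h|\gamma)\big].$$

For a Borel map $q$ on $S$, let $m_l(q):=N^{-1}\sum_{t\le N}\mathbb E\,q(x_t)$ be its expected mean over group $l$. Let $\mathrm{id}$ denote the identity map.

**Lemma 3.3.** *If $q$ is bounded, then $m_l(q)-\pi_{T_l}(q)\to0$. If $S_*\ne\emptyset$, the same holds for $q=\mathrm{id}$.*

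**Proof.** Write $\pi:=\pi_T$. Let $\gamma_+$ be the law of $\operatorname{abs}(\xi)$ for $\xi\sim\gamma$, and put $H:=\mathrm{KL}(\cdot|\gamma_+)$. Let $\rho_t$ be the law of $x_t$ and $\rho_t'$ that of $\operatorname{abs}(y_t)$. Set

$$W_t:=W(\rho_t,\pi),\qquad V_t:=W^2(\rho'_t,\pi).$$

*The reflection step.* For a measure $\rho$ on $S$, let $\hat\rho$ be obtained by giving the coordinates independent uniform random signs. Then $\mathrm{KL}(\hat\rho|\gamma)=H(\rho)$. Also $W(\hat\rho,\hat\sigma)=W(\rho,\sigma)$: one inequality follows by using the same signs in a coupling, and the other holds because $\operatorname{abs}$ is nonexpansive.

Take $e^h=1+\kappa$. By the symmetry of $\gamma$, the flow of Fact 3.2 carries $\widehat{\rho'_{t-1}}$ to $\hat\rho_t$. Since $H(\pi)<\infty$, we get

$$(1+\kappa)W_t^2\le V_{t-1}+2\kappa[H(\pi)-H(\rho_t)].\tag{3.4}$$

*The subgradient step.* Couple $x_t$ optimally with a point $x\sim\pi$, and integrate (3.3). Since $|\operatorname{abs}(y_t)-x|\le|y_t-x|$, this gives

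$$V_t\le W_t^2-\frac{2\kappa}T[\rho_t(f)-\pi(f)]+\kappa\theta.\tag{3.5}$$

By (1.3), $\mathrm{KL}(\rho_t|\pi)=H(\rho_t)-H(\pi)+[\rho_t(f)-\pi(f)]/T$. Adding (3.4) and (3.5) therefore yields

$$V_t+\kappa\big[W_t^2+2\,\mathrm{KL}(\rho_t|\pi)\big]\le V_{t-1}+\kappa\theta.\tag{3.6}$$

*The initial phase.* Since $|\operatorname{abs}(y_t)-x_t|\le\nu G$, we have $V_t\le2W_t^2+2\kappa\theta$. So (3.6) implies $(1+\kappa/2)V_t\le V_{t-1}+2\kappa\theta$, and hence

$$V_t\le e^{-\kappa t/3}V_0+4\theta.$$

To bound $V_0=\pi(|\cdot|^2)$, let $I:=\gamma_+(f-f_*)<\infty$. By Jensen's inequality, $\gamma_+(e^{-(f-f_*)/T})\ge e^{-I/T}$, so $d\pi/d\gamma_+\le e^{I/T}$. Jensen's inequality again gives

$$\exp(V_0/4)\le\pi\big(e^{|\cdot|^2/4}\big)\le e^{I/T}2^{n/2}.$$

Thus $V_0\le4I/T+2n$. For $s:=\lceil3\kappa^{-1}\ln(1/T)\rceil$ we obtain $V_s\le4I+2n+4\theta$.

*Conclusion.* By (2.1), $s/N\to0$ and $\kappa N\to\infty$ as $l\to\infty$. Summing (3.6) gives

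$$\frac1N\sum_{t=s+1}^N\big[W_t^2+2\,\mathrm{KL}(\rho_t|\pi)\big]\le\frac{V_s}{\kappa N}+\theta\ \to\ 0.\tag{3.7}$$

For bounded $q$, Pinsker's inequality gives $|\rho_t(q)-\pi(q)|\le\sup|q|\,[2\,\mathrm{KL}(\rho_t|\pi)]^{1/2}$. The first claim follows from (3.7), the Cauchy–Schwarz inequality and $s/N\to0$.

If $S_*\ne\emptyset$, the means $\rho_t(\mathrm{id})$ are bounded uniformly in $t$ and $l$, by Lemma 3.1(i) and (3.1). Since $|\rho_t(\mathrm{id})-\pi(\mathrm{id})|\le W_t$, (3.7) shows first that $\pi_{T_l}(\mathrm{id})$ is bounded, and then gives the second claim. □

### 3.3 First asymptotic results

The next lemma passes from expected group means to the actual running averages. In it, $l$ is the group containing iteration $k$.

**Lemma 3.4.** *If $q$ is Borel and $\sup_k\mathbb E|q(x^k)|^2<\infty$, then almost surely*

$$\frac1k\sum_{j\le k}q(x^j)-\frac1{K_l}\sum_{i\le l}N_i\,m_i(q)\to0\qquad\text{as }k\to\infty.$$

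**Proof.** Write $\bar q^k$ for the first average. The means of $q$ over the groups are independent and have bounded second moments. By the last condition in (2.1), Kolmogorov's convergence criterion and Kronecker's lemma give the claim along $k=K_l$. In particular, $\bar q^{K_l}$ is almost surely bounded.

For $K_{l-1}<k\le K_l$ and $l\ge2$,

$$|\bar q^k-\bar q^{K_l}|\le\frac1{K_{l-1}}\sum_{j=K_{l-1}+1}^{K_l}|q(x^j)|+\frac{N_l}{K_{l-1}}\,|\bar q^{K_l}|.$$

By (2.1), $\sum_{l\ge2}(N_l/K_{l-1})^2<\infty$. The first term therefore has summable second moments, and both terms tend to zero almost surely. □

## 4 Limits of Gibbs averages

An *o-minimal structure* on the real field is a family of subsets of the spaces $\mathbb R^d$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is.

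We use three standard facts [vdD98]. Definable sets are Borel. Anything specified by a first-order formula in definable objects and real parameters is definable. A definable function $(0,\epsilon)\to\mathbb R$ is monotone near $0$, and so has a limit there in $[-\infty,\infty]$. The semialgebraic sets form an o-minimal structure, and there is a larger one in which the exponential function is definable [Wil96].

**Remarks 4.1.** Suppose $Z$ and $\psi_0,\dots,\psi_n$ are definable. Then so are $f$ and the least-norm element of $Z(x)$. The problem is therefore tame in each of the following cases.

(i) The oracle is definable. For example, it returns the least-norm or the lexicographically first maximizer.

(ii) $Z(x)$ is a singleton for almost every $x$. The oracle may then be arbitrary.

(iii) $\psi$ is injective on $Z$. Indeed, $f$ is differentiable almost everywhere, and at such interior points of $S$ every $z\in Z(x)$ satisfies $\psi(z)=\nabla f(x)$. So (ii) applies.

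Parametric integrals of definable functions need not be definable in the same structure. We therefore cannot apply monotonicity to $T\mapsto\pi_T(q)$ itself. Instead we rescale the level sets of the potential and apply it under the integral sign.

**Theorem 4.2.** *Suppose $f$ is definable.*

(i) *For each bounded definable map $q$ on $S$, $\lim_{T\downarrow0}\pi_T(q)$ exists.*

(ii) *If $S_*\ne\emptyset$, then $\lim_{T\downarrow0}\pi_T(\mathrm{id})$ exists.*

**Proof.** Let $U_T(x):=f(x)/T+|x|^2/2$ on $S$, and $U_T:=\infty$ off $S$. The level set

$$C_T:=\{x:\ U_T(x)\le\min U_T+1\}$$

is compact and convex. It has nonempty interior, because $U_T$ is continuous on $S$.

Let $B$ be the closed unit ball. By John's theorem [Bal97, Lecture 3], $C_T$ contains a unique ellipsoid of largest volume. Write it as $c_T+A_TB$, with $A_T$ symmetric and positive definite. The same theorem gives

$$c_T+A_TB\ \subset\ C_T\ \subset\ c_T+nA_TB.\tag{4.3}$$

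The pair $(c_T,A_T)$ is the unique maximizer of $\det A$ over such ellipsoids in $C_T$. It is thus a definable function of $T$.

Put $\phi_T(u):=U_T(c_T+A_Tu)-\min U_T$. This function is convex and nonnegative. By (4.3), $\phi_T\le1$ on $B$ and $\phi_T>1$ off $nB$. Its minimizer $u_T$ lies in $nB$, so $\phi_T(v)>1$ whenever $|v-u_T|>2n$. By convexity along rays from $u_T$, we get $\phi_T(u)\ge|u-u_T|/(2n)$ for $|u-u_T|>2n$. Consequently

$$e^{-\phi_T(u)}\le e^{3/2-|u|/(2n)}\quad\text{for all }u,\qquad\int e^{-\phi_T(u)}\,du\ge e^{-1}\operatorname{vol}B.\tag{4.4}$$

(i) Extend $q$ by zero off $S$. A change of variables gives

$$\pi_T(q)=\frac{\int q(c_T+A_Tu)\,e^{-\phi_T(u)}\,du}{\int e^{-\phi_T(u)}\,du}.\tag{4.5}$$

Fix $u$. The set of $T$ with $c_T+A_Tu\in S$ is definable, so it contains or misses some interval $(0,\epsilon)$. If it misses one, both integrands vanish at $u$ for small $T$. Otherwise $T\mapsto\phi_T(u)$ is real-valued and definable on that interval, and has a limit in $[0,\infty]$. Likewise, the bounded definable map $T\mapsto q(c_T+A_Tu)$ has a limit.

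So both integrands in (4.5) converge pointwise as $T\downarrow0$. By (4.4), dominated convergence applies, and the denominator has a positive limit.

(ii) Let $x^*\in S_*$. For $x\in C_T$, the inequality $U_T(x)\le U_T(x^*)+1$ gives $|x|^2\le|x^*|^2+2$. Thus $c_T$ and $A_T$ are bounded, and being definable, they converge as $T\downarrow0$. Now

$$\pi_T(\mathrm{id})=c_T+A_T\,\frac{\int u\,e^{-\phi_T(u)}\,du}{\int e^{-\phi_T(u)}\,du},$$

and the quotient converges by (4.4), as in (i). □

## 5 Lagrangian relaxation

We can now prove the main result.

**Theorem 5.1.** *Under the standing assumptions of §1, Algorithm 2.1 has the following properties almost surely.*

(i) $f_{\rm rec}^k\downarrow f_*=\psi_0^{\max}$. *All cluster points of $\{\tilde z^k\}$ lie in $Z_*$, and $d_{Z_*}(\tilde z^k)\to0$.*

(ii) *If $S_*\ne\emptyset$, then $\{\tilde x^k\}$ is bounded and all its cluster points lie in $S_*$. Moreover, $Z_*\subset Z(x^*)$ for each $x^*\in S_*$.*

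(iii) *If the problem is tame, then*

$$\tilde z^k\to z^\infty:=\lim_{T\downarrow0}\int z(x)\,\pi_T(dx)\ \in\ Z_*.$$

(iv) *If $f$ is definable and $S_*\ne\emptyset$, then $\tilde x^k\to x^\infty:=\lim_{T\downarrow0}\pi_T(\mathrm{id})\in S_*$.*

*The points $z^\infty$ and $x^\infty$ depend neither on the random numbers nor on the choice of parameters in* (2.1).

**Proof.** (i) By Lemma 3.1(ii) and (3.1), $\mathbb E[f_{\rm rec}^{K_l}-f_*]\le T_lD_l^2\to0$. Since $f^k_{\rm rec}$ is nonincreasing, it tends to $f_*$ almost surely.

By Lemma 3.1(iii,iv),

$$m_l(\psi_0\circ z)\ge f_*-T_lD_l^2,\qquad|m_l(g)_-|\le8T_lD_l.$$

Apply Lemma 3.4 to the bounded maps $\psi_0\circ z$ and $g$. With (3.1) and the concavity of the $\psi_j$, this gives almost surely

$$\liminf_k\psi_0(\tilde z^k)\ge f_*,\qquad\liminf_k\psi_j(\tilde z^k)\ge0\quad(j=1,\dots,n).\tag{5.1}$$

The averages lie in the compact set $Z$. By upper semicontinuity, each cluster point $\bar z$ is feasible and satisfies $\psi_0(\bar z)\ge f_*\ge\psi_0^{\max}$. Hence $\bar z\in Z_*$ and $f_*=\psi_0^{\max}$. Compactness then gives $d_{Z_*}(\tilde z^k)\to0$.

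(ii) By Lemma 3.1(i), (3.1) and the Lipschitz continuity of $f$, Lemma 3.4 applies to $\mathrm{id}$ and to $f$. The means $m_l(\mathrm{id})$ are bounded, and $m_l(f)\to f_*$ by Lemma 3.1(ii). So $\{\tilde x^k\}$ is bounded and

$$f(\tilde x^k)\le\frac1k\sum_{j\le k}f(x^j)\to f_*.$$

Its cluster points therefore minimize $f$. For $z\in Z_*$ and $x^*\in S_*$, we have $\psi_0(z)+\langle x^*,\psi(z)\rangle\ge\psi_0^{\max}=f(x^*)$, so $z\in Z(x^*)$.

(iii) Let $q$ be a definable map equal to $z(\cdot)$ almost everywhere. We may take $q$ bounded, by setting it to zero wherever $|q|>\max_Z|\cdot|$. Since $\pi_T$ is absolutely continuous, $\pi_T(z(\cdot))=\pi_T(q)$. This has a limit $z^\infty$ by Theorem 4.2(i).

Lemma 3.3 gives $m_l(z(\cdot))\to z^\infty$. The weighted means of these vectors have the same limit, so Lemma 3.4 gives $\tilde z^k\to z^\infty$ almost surely. By (i), $z^\infty\in Z_*$.

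(iv) Repeat the last argument for $q=\mathrm{id}$, using Theorem 4.2(ii), the second part of Lemma 3.3, and (ii). □

The residuals stay within a logarithmic factor of the usual order $k^{-1/2}$.

**Corollary 5.2.** *Suppose $S_*\ne\emptyset$ and the parameters are given by* (2.2). *Then for $k\ge2$,*

$$\mathbb E\Big[\,|\psi(\tilde z^k)_-|+|\psi_0(\tilde z^k)-\psi_0^{\max}|+f(\tilde x^k)-f_*\Big]\le C\,\frac{(\ln k)^{5/2}}{\sqrt k},$$

*where $C$ depends only on $n$, $G$ and $d_{S_*}(0)$.*

**Proof.** Let $x^*$ be the least-norm multiplier. Then $D_i^2\le n+G^2+|x^*|^2$ for all $i$. Let $l$ be the group containing $k$.

Sum Lemma 3.1(ii–iv) over the groups $i\le l$, and use the convexity of $f$ and the concavity of the $\psi_j$. The expectations of $f(\tilde x^k)-f_*$, $\ f_*-\psi_0(\tilde z^k)$ and $|\psi(\tilde z^k)_-|$ are then each at most a constant times $k^{-1}\sum_{i\le l}N_iT_i$.

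By (2.3), $k\asymp K_l$ and $l\asymp(\ln k)^3$. So the last quantity is of order

$$T_l\asymp l^{5/6}k^{-1/2}\asymp(\ln k)^{5/2}k^{-1/2}.$$

Finally, (1.2) at $x^*$ gives $\psi_0(\tilde z^k)-f_*\le|x^*|\,|\psi(\tilde z^k)_-|$. This bounds the positive part of the objective error, and hence its absolute value. □

**Remarks 5.3.** (i) The stopping test of [KLL02, Rem. 5.4(i)] carries over. By (5.1), for each $\epsilon>0$ the conditions $\psi_0(\tilde z^k)\ge f^k_{\rm rec}-\epsilon$ and $\min_{j\ge1}\psi_j(\tilde z^k)\ge-\epsilon$ almost surely hold for all large $k$, even if $S_*=\emptyset$.

(ii) Corollary 5.2 does not require tameness. It concerns residuals only, and we claim no rate for $|\tilde z^k-z^\infty|$.

## 6 Application to multicommodity network flows

Consider the traffic assignment model of [KLL02, §7] on a network with $n$ arcs. Commodity $i$ sends a flow $r_i>0$ from its source to a reachable sink. Let $Z_i$ be the polytope of such arc flows $z_i$ with $0\le z_i\le\bar z_i$, where $\bar z_{ij}\ge r_i$ for all $j$. Let $Z_0:=\{z_0:0\le z_0\le\sum_{i\ge1}\bar z_i\}$. The problem is

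$$\min\ \sum_{j=1}^n\big(\alpha_jz_{0j}+\beta_jz_{0j}^{p_j}\big)\quad\text{s.t.}\quad z_0-\sum_{i\ge1}z_i\ge0,\quad z_i\in Z_i\ \ (i\ge0),\tag{6.1}$$

with $\alpha_j,\beta_j\ge0$, $\alpha_j+\beta_j>0$ and real exponents $p_j>1$. The costs are increasing, so the coupling constraints are active at every solution.

For strictly convex costs, [KLL02, Prop. 7.1] shows that the total flow converges along a subsequence. For the commodity flows it shows only that they approach a polytope.

**Corollary 6.1.** *For problem* (6.1) *with any oracle, the averaged flow of each commodity and the averaged multipliers converge almost surely. The limits form an optimal primal–dual pair.*

**Proof.** The data are continuous on a compact set and definable with the exponential function.

Exclude the finitely many hyperplanes on which $x_j=0$, or $x_j=\alpha_j$, or two different simple paths have equal length under $x$. For all other $x\in S$, each commodity has a unique shortest path, and routing all its flow along that path is the only solution of its subproblem. Each $z_{0j}$ is unique as well. So the problem is tame by Remark 4.1(ii).

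A Slater point is obtained by routing each commodity along a simple path and taking $z_0=\sum_{i\ge1}\bar z_i$, provided each $\bar z_{ij}>r_i$. In general, multipliers exist because all constraints are polyhedral and the objective is the restriction of a finite convex function (replace $z_{0j}^{p_j}$ by $|z_{0j}|^{p_j}$). Now apply Theorem 5.1(iii,iv). □

## 7 Negative results

### 7.1 The ballstep averages may oscillate

The conclusion of Theorem 5.1(iii) fails for the method of [KLL02], even on a tame problem.

**Example 7.1.** Let $Z$ be the unit simplex in $\mathbb R^4$, with coordinates indexed by $\sigma\in\{-1,1\}^2$. Let $\psi(z):=\sum_\sigma z_\sigma\sigma$ and $\psi_0:=-\psi_1-\psi_2$.

With $u:=x-(1,1)$, the dual function is $f=|u_1|+|u_2|$. The oracle returns the vertex $\sigma=(\operatorname{sign}u_1,\operatorname{sign}u_2)$, where $\operatorname{sign}0:=1$. The set $Z_*$ is a segment. For $\epsilon=\pm1$, its endpoint $z^{[\epsilon]}$ has weight $\frac12$ on each of the vertices $\pm(\epsilon,1)$.

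Run [KLL02, Algorithm 2.1] with $x^1=(2,1)$, $\delta_1=\frac54$, $R\ge\frac54$, unit relaxation factors and any $\beta\in[0,1)$. Consider a group with initial value $s$ and level gap $\delta$, and put $\lambda:=\delta-s$. The iteration is $u\leftarrow u-\frac12(f+\lambda)\sigma$; the projection onto $S$ is never active below. The group ends in one of two ways.

- If $f\le s-\delta/2$, the next group starts at the current point with the same $\delta$.
- If $d^2+\rho>2R_ld$, then $\delta$ is halved and the next group starts at the best point found. Here $d$ is the distance from the group's first point, $\rho$ is the sum of the squared step lengths, and $R_l=R(\delta/\delta_1)^\beta\ge\delta$.

Suppose a group starts at $u=(\epsilon s,0)$ with $\delta=\frac54s$, as the first group does. Its next two points are $(\frac38\epsilon s,-\frac58s)$ and $(-\frac14\epsilon s,0)$. At both, $\rho=d^2$ and $d\le\delta$, so the second test fails. The values of $f$ are $s$ and $s/4$, so the group ends by descent at the latter point.

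Put $s':=s/4$ and $\epsilon':=-\epsilon$. The next two groups start at $(\epsilon's',0)$, with $\delta=5s'$ and $\delta=\frac52s'$ respectively. In both, $\lambda>s'$, and the iterates alternate between

$$\tfrac12\big(-\epsilon'(\lambda-s'),\,-(\lambda+s')\big)\qquad\text{and}\qquad\tfrac12\big(\epsilon'(\lambda+s'),\,\lambda-s'\big).$$

At these points $f=\lambda>s'$, so the best point is unchanged. Since $\rho$ grows linearly and $d$ is bounded, both groups end by the second test. They use only the vertices $\pm(\epsilon',1)$. The following group starts at $(\epsilon's',0)$ with $\delta=\frac54s'$, and the pattern repeats with the sign reversed.

By [KLL02, Cor. 5.3], the averages of the groups that end by the second test approach $Z_*$. The only point of $Z_*$ supported on $\pm(\epsilon',1)$ is $z^{[\epsilon']}$. Both endpoints of $Z_*$ are therefore cluster points of these averages.

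### 7.2 No method works for all problems

A *method* chooses each query $x\in S$ and each output $\hat z^k\in\mathbb R^m$ as a measurable function of a random seed and the previous answers of the oracle. It may know $\psi_0$ and $\psi$, but it is not given $Z$. Its memory is unrestricted, and its outputs need not be averages.

**Theorem 7.2.** *Let $n=1$, $m=3$, $\psi_0(z)=z_1$ and $\psi(z)=z_2$. For every method there are a compact convex set $Z$ and an oracle such that the outputs converge to a point of $Z_*$ with probability less than $3/4$. The problem has a Slater point and a unique multiplier, and $Z(x)$ is a singleton for all but countably many $x$.*

**Proof.** *A hidden multiplier.* For each finite string of answers in $\mathbb Q^3$, the next query is a random variable with at most countably many atoms. There are countably many such strings. So we can choose $x^*\in(1,2)$ that is not an atom for any of them. Choose rationals $c_j$ with $|c_j-x^*|\le2^{-j}$ for $j\ge1$.

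*A family of problems.* For $\tau\in\{0,1\}^{\mathbb N}$, define the points of *level* $j$ by

$$p_j^\pm:=\big(\mp2^{-j}c_j-2\cdot4^{-j},\ \pm2^{-j},\ \tau_j\big)\in\mathbb Q^3.$$

Let $Z_\tau$ be the convex hull of the compact set formed by these points and their cluster points. The cluster points are $(0,0,t)$, with $t$ a cluster value of $\tau$. The point $p_1^+$ is a Slater point.

At a multiplier $x$, the Lagrangian vanishes at the cluster points. Its larger value at the two points of level $j$ is

$$v_j(x):=2^{-j}\big(|x-c_j|-2^{1-j}\big).$$

We have $v_j(x)\to0$ for every $x$, and $v_j(x^*)<0$ for every $j$. If $x\ne x^*$, then $v_j(x)>0$ for all large $j$. Hence $f(x^*)=0$, while for $x\ne x^*$ the value $f(x)$ is positive and is attained at some $p_j^\pm$. Thus $x^*$ is the only multiplier.

The Lagrangians of the points $p_j^\pm$ have distinct slopes in $x$, so ties occur for only countably many $x$. Every solution lies in $Z(x^*)$, which is the convex hull of the cluster points, and all points of that hull are optimal. Therefore

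$$Z_*=\{(0,0)\}\times[\liminf\tau,\ \limsup\tau].$$

For $x\ne x^*$, let the oracle return the first maximizer in the list $p_1^+,p_1^-,p_2^+,\dots$. Its position in the list does not depend on $\tau$. At $x^*$, let it return $(0,0,\liminf\tau)$. Until $x^*$ is queried all answers are rational. By the choice of $x^*$, it is therefore almost surely never queried, whatever $\tau$ is.

*Diagonalization.* Suppose the method succeeds with probability at least $3/4$ for every $\tau$. Put $k_0:=J_0:=0$ and $t_i:=i\bmod2$. For $i\ge1$, let $\tau^i$ agree with $\tau^{i-1}$ at the levels $j\le J_{i-1}$ and equal $t_i$ at all higher levels.

The problem for $\tau^i$ has the unique solution $(0,0,t_i)$. So there is $k_i>k_{i-1}$ such that, on this problem, the event

$$E_i:=\{\,|\hat z_3^{k_i}-t_i|<1/3\,\}$$

has probability at least $0.7$. Choose $J_i>J_{i-1}$ so that, with probability at least $0.99$, all answers used to form $\hat z^{k_i}$ have level at most $J_i$.

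Let $\tau$ be the coordinatewise limit of the $\tau^i$. It agrees with $\tau^i$ at the levels $j\le J_i$. With probability at least $0.99$, the runs on these two problems therefore coincide up to the output $\hat z^{k_i}$. On the problem for $\tau$ we get $\mathbb P(E_i)\ge0.69$ for all $i$, and hence $\mathbb P(E_i\cap E_{i+1})\ge0.38$.

With probability at least $0.38$, the event $E_i\cap E_{i+1}$ thus occurs for infinitely many $i$, and then $\hat z^k$ does not converge. This contradicts success with probability at least $3/4$. □

For a deterministic method, the theorem gives a problem on which the outputs do not converge to a solution. In particular, under the standing assumptions alone, "all cluster points lie in $Z_*$" in Theorem 5.1(i) cannot be strengthened to convergence by any choice of method.
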